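\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Distributed Zeroth-Order Optimization with Fresh Perturbations: A Cube-Root Law for Heterogeneous Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many distributed zeroth-order (ZO) methods see the local costs only through a two-point estimate along a newly drawn random direction. On heterogeneous data the variance of this estimate does not vanish, and momentum, gradient tracking and control variates have all been proposed as remedies. We determine the best that any such method can do. For $N$ agents with $L$-smooth costs in high dimension $d$, initial gap $\Delta$ and heterogeneity $\zeta$, finding an $\eps$-stationary point takes
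\[
\Theta\Big(\frac dN\,\min\Big\{1+\frac{\zeta^2}{\eps^2},\,N^{2/3}\Big\}\,\frac{L\Delta}{\eps^2}\Big)
\]
rounds, apart from start-up and communication terms. The lower bound holds for every randomized algorithm, with exact arithmetic and unlimited memory and communication. Thus plain averaging is optimal up to $\zeta=N^{1/3}\eps$, and momentum cannot improve its order. Beyond that level, $N$ agents are only $\Theta(N^{1/3})$ times faster than one. The cause is the freshness of the directions: using each direction twice gives a speedup of order $\sqrt N$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} distributed optimization, $N$ agents joined by a network seek a solution of
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}F(x)=\frac1N\sum_{i=1}^Nf_i(x),
\end{equation}
where only agent $i$ can evaluate $f_i$. When derivatives are unavailable, the usual substitute is the two-point estimate
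\begin{equation}\label{eq:twopoint}
\hat g_i=\frac{f_i(x+\mu u)-f_i(x)}{\mu}\,u,
\end{equation}
or its central version, with a direction $u$ drawn anew at every call. A single agent needs $\mathcal O(d/\eps^2)$ such estimates to reach $\|\nabla F\|\le\eps$ \cite{nesterov}. Since $N$ agents probe $N$ directions per round, one hopes for an $N$-fold speedup.

Data heterogeneity stands in the way. The variance of \eqref{eq:twopoint} is about $d\|\nabla f_i(x)\|^2$, and the local gradients do not vanish at a stationary point of $F$. Accordingly, the two-point methods of Tang \textit{et al.} \cite{tang} and Yi \textit{et al.} \cite{yi} have complexities of order $\eps^{-4}$, up to logarithms. A direction shared by all agents lets the heterogeneity cancel \cite{cosmo}, but the network then probes only one direction per round.

Variance reduction restores the order $\eps^{-2}$ in two ways. The first keeps the directions fresh and subtracts a learned control variate, as in SEGA \cite{sega}, DIANA \cite{diana} and ZIVR \cite{zivr}. ZIVR uses $\mathcal O(N^{2/3}d/\eps^2)$ queries for a sum of $N$ terms, the exponent known from non-convex SVRG \cite{reddi}. The second way evaluates the same direction or sketch at two different iterates, as in SPIDER \cite{spider}, MARINA \cite{marina} and the estimator of Mu \textit{et al.} \cite{mu}. It can lower the exponent of $N$ to $1/2$.

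Momentum would be a cheaper remedy. Su, Tong and Sun \cite{su} recently proposed ZO-MGT, which passes one fresh Rademacher estimate per round through a momentum filter and a gradient tracker. They state that a momentum factor $\beta$ reduces the heterogeneity floor to $\mathcal O((1-\beta)^2d\zeta^2/N)$. This would give an $N$-fold speedup in high dimension. Their work raises a general question: how much of the cost of heterogeneity can be removed by processing fresh two-point estimates, in any way at all?

The lower bounds we know of do not answer it. Carmon \textit{et al.} \cite{carmon}, Arjevani \textit{et al.} \cite{arjevani} and Peng \textit{et al.} \cite{peng} treat gradient oracles. Xia and Yuan \cite{xia} prove ZO lower bounds of order $d\eps^{-2}$ for one smooth function and $d\eps^{-4}$ for sample functions that need not be smooth. These bounds allow arbitrary queries, so they cannot distinguish fresh directions from reused ones.

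In this paper we answer the question up to constant factors in high dimension. The contributions are the following.
\begin{enumerate}
\item We prove that every algorithm based on fresh two-point estimates needs $\Omega\big(\frac dN\min\{1+\zeta^2/\eps^2,N^{2/3}\}L\Delta/\eps^2\big)$ rounds. The bound covers Rademacher and spherical directions, forward and central differences, and any correlation between the directions of different agents. This is the main result. It shows that in this model the exponent $2/3$ is an information limit.
\item We match the bound with a two-query method that uses $\mathcal O(d)$ memory. Its ingredients are known \cite{sega,diana,zivr,cutkosky}, and we give a short analysis.
\item We deduce that fresh directions are polynomially weaker than directions used twice. We also show why the quadratic suppression stated in \cite{su} is unattainable.
\end{enumerate}

The hard instance builds on earlier ideas. Hidden sequential progress comes from \cite{carmon,arjevani}. A high-dimensional workspace with a new hidden direction at each stage, and the reduction of scalar replies to linear measurements, appear in \cite{xia}. What we add are smooth private masks that are renewed before the agents can learn them, and a bound on what exact differences reveal through these masks.

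Section II describes the model and the algorithm. Section III contains the analysis, Section IV discusses its consequences and limits, and Section V concludes.

\section{Problem and Algorithm}

\subsection{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change from line to line. We write
\[
\kappa=\frac{L\Delta}{\eps^2},\qquad \cH=\min\Big\{1+\frac{\zeta^2}{\eps^2},\,N^{2/3}\Big\}.
\]

\subsection{Problem Formulation}
An algorithm \emph{succeeds} if it returns $\hat x$ with $\|\nabla F(\hat x)\|\le\eps$. The first four assumptions are those of \cite{su}, with the gap and the diameter made explicit.

\begin{assumption}\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}
$F(0)-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}
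The communication graph is undirected and connected, with diameter $D$.
\end{assumption}
\begin{assumption}\label{as:het}
$\frac1N\sum_i\|\nabla f_i(x)-\nabla F(x)\|^2\le\zeta^2$ for all $x$.
\end{assumption}

Let $\mathcal U$ be the uniform law either on $\{-1,1\}^d$ or on the sphere of radius $\sqrt d$. A \emph{call} by agent $i$ has a base point $x$, a radius $\mu>0$ and a direction $u$. Its two points are $x^+=x+\mu u$ and either $x^-=x$ (forward type) or $x^-=x-\mu u$ (central type). Write $x^+-x^-=\mu'u$, and for any map $G$ put
\[
\delta G=\frac{G(x^+)-G(x^-)}{\mu'}.
\]
The call returns $u$ and the exact number $q=\delta f_i$.

\begin{assumption}[Fresh perturbations]\label{as:fresh}
The costs are accessed only through calls, one per agent in each round. The base points, radii and types of a round are chosen first, from past observations and internal randomness. The directions are then drawn using new randomness. Given the costs, the past and these choices, each agent's direction has law $\mathcal U$. The algorithm may choose the joint law of the $N$ directions.
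\end{assumption}

\begin{remark}
Assumption~\ref{as:fresh} describes the interface of the estimation subroutine in \cite{su}. It does not restrict how the replies are processed. In the upper bounds, neighbors exchange one vector per round. In the lower bound, all agents share all observations instantly.
\end{remark}

\subsection{Algorithm Description}

\begin{algorithm}[htbp]
\caption{Normalized descent with projected momentum}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\beta\in\{1,\,1-1/d\}$, block length $B$, radius $\mu$.
\STATE $\eta\leftarrow\eps/(15L)$, $K_0\leftarrow\lceil450\kappa\rceil$, $x_0\leftarrow0$, and $m_i\leftarrow0$ for all $i$.
\STATE If $\beta<1$, run $\textsc{Estimate}(x_0,T_0)$ with $T_0=\lceil d\ln(2+(\zeta^2+2L\Delta)/(L\eta)^2)\rceil$.
\FOR{$k=0,\dots,K_0-1$}
\STATE $g_k\leftarrow\textsc{Estimate}(x_k,B)$
\STATE $x_{k+1}\leftarrow x_k-\eta g_k/\|g_k\|$ (no move if $g_k=0$)
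\ENDFOR
\STATE Return $x_k$ for an index $k<K_0$ drawn uniformly in advance.
\STATE \textbf{function} $\textsc{Estimate}(x,B)$
\STATE \quad In each of $B$ rounds, every agent $i$ independently makes a call $(u,q)$ at $x$,
\STATE \qquad forms $v=m_i+(q-\ip{m_i}{u})u$,
\STATE \qquad and sets $m_i\leftarrow m_i+(1-\beta)(q-\ip{m_i}{u})u$.
\STATE \quad Return the average of the $NB$ vectors $v$, computed on a spanning tree in $2D$ rounds.
\end{algorithmic}
\end{algorithm}

With $\beta=1$ the buffers stay zero, and Algorithm~\ref{alg} simply averages two-point estimates. With $\beta=1-1/d$ the buffer update is that of SEGA \cite{sega}. Its conditional mean equals that of the ordinary momentum step $\beta m_i+(1-\beta)\hat g_i$, but it forgets only along the direction just measured.

\section{Theoretical Analysis}

We begin with two general tools (Lemmas~\ref{lem:gauss} and~\ref{lem:select}) and the error bounds for Algorithm~\ref{alg} (Lemmas~\ref{lem:error} and~\ref{lem:descent}). We then construct the hard instance (Lemma~\ref{lem:instance}) and bound what the calls reveal about it (Lemmas~\ref{lem:rows}--\ref{lem:couple}). Theorem~\ref{thm:main} combines these results, and Theorem~\ref{thm:reuse} treats reused directions.

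\subsection{Preliminaries and Auxiliary Functions}

We use three standard facts; see \cite{blm,vershynin}.
\begin{itemize}
\item[(P1)] A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. It deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.
\item[(P2)] If $u\sim\mathcal U$, $\|a\|=1$ and $t\ge0$, then $\Pr(\ip au>t)\le e^{-t^2/2}$.
\item[(P3)] An $n\times j$ matrix of independent signs or standard normals with $j\le cn$ has least singular value at least $0.9\sqrt n$, with probability at least $1-2e^{-cn}$.
\end{itemize}

\begin{lemma}\label{lem:gauss}
Let $Z$ be a standard Gaussian vector. Let each $V_j$ be a function of the numbers $\ip{V_l}{Z}$, $l<j$, and of a variable independent of $Z$. Given that variable and the first $j$ measurements, $Z$ is Gaussian with covariance $I-P$, where $P$ is the orthogonal projection onto the span of $V_1,\dots,V_j$.
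\end{lemma}
\begin{IEEEproof}
By induction, $PZ$ is known and $(I-P)Z$ is conditionally standard Gaussian on the orthogonal complement. The next measurement reveals only its coordinate along the known vector $(I-P)V_{j+1}$.
\end{IEEEproof}

Let $\psi(s)=(1-s)^3/s$ on $(0,1)$, with $\psi=0$ on $[1,\infty)$ and $\psi=\infty$ on $(-\infty,0]$. The \emph{gate} $\Gamma=e^{-\psi}$ is nondecreasing and $C^2$, with bounded first and second derivatives. It equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Considering $s\le1/2$ and $s\ge1/2$ separately gives
\begin{equation}\label{eq:psi}
(\psi')^2\le C(\psi+\psi^4),\qquad|\psi''|\le C(1+\psi^3)\qquad\text{on }(0,\infty).
\end{equation}
A $C^2$ function $G$ has \emph{size} $(a,\sigma)$ if $|G|\le a$, $\|\nabla G\|\le a/\sigma$ and $\|\nabla^2G\|\le a/\sigma^2$ everywhere. The next lemma selects one of many functions with no loss depending on their number.

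\begin{lemma}\label{lem:select}
Let $\gamma_1,\dots,\gamma_K$ be $[0,1]$-valued $C^2$ functions of disjoint blocks of coordinates, with $\|\nabla^2\gamma_k\|\le C/\sigma^2$. Put $\gamma_{K+1}=0$ and $\omega_k=(1-\gamma_k)\prod_{j<k}\gamma_j$. If $G_1,\dots,G_{K+1}$ have size $(a,\sigma)$, then $\sum_k\omega_kG_k$ has size $(Ca,\sigma)$.
\end{lemma}
\begin{IEEEproof}
Consider independent trials with success probabilities $\gamma_k$. Then $\omega_k$ is the probability that the first failure is trial $k$. Since $1-\gamma_k\ge0$ has bounded Hessian, $\|\nabla\gamma_k\|^2\le C(1-\gamma_k)/\sigma^2$.

First let $Q=\sum_k\alpha_k\omega_k$ with constants $|\alpha_k|\le1$. It is affine in each $\gamma_k$, and for $j<k$,
\[
\Big|\frac{\partial Q}{\partial\gamma_k}\Big|\le2\prod_{l<k}\gamma_l,\qquad
\Big|\frac{\partial^2Q}{\partial\gamma_j\partial\gamma_k}\Big|\le2\prod_{l<k,\,l\ne j}\gamma_l .
\]
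Hence $\|\nabla Q\|^2\le C\sigma^{-2}\sum_k\omega_k=C\sigma^{-2}$. The block-diagonal part of $\nabla^2Q$ has norm at most $C\sigma^{-2}$. The remaining part has squared Frobenius norm at most
\[
C\sigma^{-4}\sum_{j<k}(1-\gamma_j)(1-\gamma_k)\prod_{l<k,\,l\ne j}\gamma_l\le C\sigma^{-4},
\]
because each summand is the probability that the first two failures are $j$ and $k$.

Now differentiate $\sum_k\omega_kG_k$ at a point $x$ by the product rule. Terms with no derivative on $\omega_k$ are convex combinations. For the other terms, apply the bounds on $Q$ with $\alpha_k=G_k(x)/a$, or with $\alpha_k=\sigma\ip{\nabla G_k(x)}{v}/a$ for a unit vector $v$.
\end{IEEEproof}

\subsection{Recursive Error Bounds}

Put $\nu=L\mu d$. By smoothness, every call satisfies $q=\ip{\nabla f_i(x)}{u}+e$ with $|e|\le\nu$.

\begin{lemma}\label{lem:error}
Let $g$ be the output of $\textsc{Estimate}(x,B)$. If $\beta=1$, then
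\begin{equation}\label{eq:plain}
\E\|g-\nabla F(x)\|\le\nu+\sqrt{\tfrac{2d}{NB}}\,\big(\nu+\zeta+\E\|\nabla F(x)\|\big).
\end{equation}
Now let $\beta=1-1/d$. Suppose that after line 2 the routine is run at adaptively chosen points, starting at $0$, with consecutive points at distance at most $s$, where $s\ge\eta$. Then every run satisfies
\begin{equation}\label{eq:proj}
\E\|g-\nabla F(x)\|\le\nu+\sqrt{\tfrac{2d}{NB}}\,\big(3\nu+5Ls\max\{1,d/B\}\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $v-\nabla f_i(x)=(uu^\top-I)(\nabla f_i(x)-m_i)+eu$. Since $\E uu^\top=I$, the conditional mean has norm $\sup_{\|a\|=1}\E[e\ip au]\le\nu$. The conditional variance is at most $2d\|m_i-\nabla f_i(x)\|^2+2d\nu^2$, and the centered parts of different calls are orthogonal.

Put $M^2=\frac1N\sum_i\E\|m_i-\nabla f_i(x)\|^2$. If $M\le\bar M$ throughout the run, it follows that
\[
\E\|g-\nabla F(x)\|\le\nu+\sqrt{2d/(NB)}\,(\bar M+\nu).
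\]
For $\beta=1$, condition on $x$ and take $\bar M=\zeta+\|\nabla F(x)\|$. This proves \eqref{eq:plain}.

For $\beta=1-1/d$, the new buffer error is $(I-uu^\top/d)(m_i-\nabla f_i(x))+eu/d$, and its two terms are orthogonal. One round therefore replaces $M^2$ by at most $(1-1/d)M^2+\nu^2/d$. Let $b=\min\{1,B/d\}$ and $\bar M=2\nu+5Ls/b$. Initially $M^2\le\zeta^2+2L\Delta$, so line 2 leaves $M^2\le\nu^2+(L\eta)^2\le\bar M^2$. A run that starts with $M\le\bar M$ preserves this bound and ends with
\[
M^2\le\bar M^2-(1-e^{-B/d})(\bar M^2-\nu^2)\le(1-b/5)^2\bar M^2 .
\]
Moving to the next point increases $M$ by at most $Ls\le b\bar M/5$. Induction gives \eqref{eq:proj}.
\end{IEEEproof}

\begin{lemma}\label{lem:descent}
If $\E\|g_k-\nabla F(x_k)\|\le\eps/20+\frac14\E\|\nabla F(x_k)\|$ for all $k$, then the normalized iteration of Algorithm~\ref{alg} succeeds with probability at least $2/3$.
\end{lemma}
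\begin{IEEEproof}
As in \cite{cutkosky}, smoothness and $\ip{\nabla F}{g/\|g\|}\ge\|\nabla F\|-2\|g-\nabla F\|$ give
\[
F(x_{k+1})\le F(x_k)-\eta\|\nabla F(x_k)\|+2\eta\|g_k-\nabla F(x_k)\|+L\eta^2/2 .
\]
This also holds if $g_k=0$. Summing gives $\frac12\E\|\nabla F(\hat x)\|\le\frac{\Delta}{\eta K_0}+\frac\eps{10}+\frac{L\eta}2\le\frac\eps6$. Markov's inequality finishes the proof.
\end{IEEEproof}

\subsection{Construction of the Hard Instance}

The instance has $K$ stages, grouped into epochs of $r$ stages. Each stage requires finding a hidden vector of dimension about $d$. Every agent sees this vector through a private linear mask of slope about $r$, so a stage takes about $dr^2/N$ rounds. At the end of an epoch the iterate must travel a distance $r$ in a hidden direction. This distance lets all masks be replaced without violating smoothness. An agent needs about $d$ rounds to learn its mask, while an epoch lasts about $dr^3/N$ rounds. The masks therefore stay effective as long as $r^3\le N$.

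We work in normalized units. Fix integers $r,E\ge1$, let $K=rE$, and assume
\begin{equation}\label{eq:regime}
r^3\le N,\qquad\lambda\ge2\ln d,\qquad d\ge C_*(N+K)\lambda^6 .
\end{equation}
All radii lie in $[\mu_0,1/d]$, where $\mu_0=e^{-2\lambda}$. The absolute constants $A$ (large), $\vartheta$ (small), $c_1$ (small) and $C_*$ (large) are fixed in this order. In particular, $d$ is large.

Write $x=(y,w_1,\dots,w_K)$ with $w_k\in\R^p$, $p=\lceil80\ln d\rceil$, and $y\in\R^n$, $n=d-Kp\ge d/2$. Independently draw uniform unit vectors $a_k\in\R^p$ and standard Gaussian vectors $\theta_k,b_{i,e}\in\R^n$, for $k\le K$, $i\le N$ and $e\le E$. Epoch $e$ consists of the stages $(e-1)r<k\le er$. Let $\ell_k=r$ if $r$ divides $k$, and $\ell_k=1$ otherwise.

\textit{1) Common Part:} Define
\begin{gather*}
t_k=\ip{a_k}{w_k}-\tfrac12\sqrt{1+\|w_k\|^2},\qquad \pi(y)=\Gamma(3-\|y\|)\,y,\qquad s_k=\ip{\theta_k}{\pi(y)}/\sqrt n,\\
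U(v)=\int_0^{\|v\|}\Gamma(s-1)\,ds,\qquad
\rho_k(t)=\int_0^t\Gamma(s)\Gamma(\ell_k+3-s)\,ds,\qquad
\varphi(t)=\int_{-\infty}^t\Gamma(s+5)\Gamma(2-s)\,ds .
\end{gather*}
Note that $\frac12\le\|\nabla t_k\|\le\frac32$. Also, $\rho_k'=1$ on $[1,\ell_k+2]$ and $\varphi'=1$ on $[-4,1]$. Let $\omega_k$ be the weights of Lemma~\ref{lem:select} for the gates $\gamma_k=\Gamma(t_k-\ell_k-1)$, and set
\begin{equation}\label{eq:F0}
G_k=-s_k-4\Gamma(4s_k-1)\varphi(t_k),\qquad
F_0=AU(y)+\sum_{k=1}^K\big[U(w_k)-A\rho_k(t_k)+\omega_kG_k\big].
\end{equation}
The term $G_k$ first pulls $y$ toward $\theta_k$, and only afterwards pulls $w_k$ toward $a_k$.

\textit{2) Masks:} Let $\tilde\omega_e$ be the weights of Lemma~\ref{lem:select} for the slow gates $\tilde\gamma_e=\Gamma(t_{er}/r)$, and set
\[
M_i=\Gamma(5-\|y\|/r)\sum_{e=1}^E\tilde\omega_e\,\frac r{\sqrt n}\ip{b_{i,e}}{y}.
\]

\textit{3) Ripples:} Where a mask is almost switched off, exact differences could measure it along a direction chosen by the algorithm. A tiny oscillation prevents this. Put
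\[
j_0=\lceil10\log_2d\rceil,\qquad J=\lceil2^{j_0}/\mu_0\rceil,\qquad h(x)=J\sum_{j=1}^{j_0}2^{-j}x^{(j)},
\]
where $x^{(j)}$ is the $j$th coordinate of $x$. For an integer $l$ and $s\in[0,1]$, let $\Phi(l+s)\in\R^J$ be the unit vector in the direction $(1-\Gamma(s))\mathbf e_l+\Gamma(s)\mathbf e_{l+1}$, with basis vectors indexed modulo $J$. The map $\Phi$ is $C^2$, with first and second derivatives bounded by $C$. Its values at arguments at least $2$ apart modulo $J$ are orthogonal. With further independent standard Gaussian vectors $\xi_i\in\R^J$, set $W_i=J^{-3}\ip{\xi_i}{\Phi(h(x))}$.

The local costs are
\begin{equation}\label{eq:fi}
f_i=F_0+\vartheta(M_i+W_i)\quad\text{if }r\ge2,\qquad f_i=F_0\quad\text{if }r=1 .
\end{equation}
Let $\mathcal A$ be the event that, for all indices,
\[
0.81n\le\|\theta_k\|^2\le1.004n,\qquad\|b_{i,e}\|\le2\sqrt n,\qquad\Big\|\frac1N\sum_ib_{i,e}\Big\|\le2\sqrt{n/N},\qquad\|\xi_i\|\le2\sqrt J .
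\]
By (P1) and a union bound, $\Pr(\mathcal A)\ge1-1/d$.

\begin{lemma}\label{lem:instance}
There is an absolute constant $C_0\ge1$ such that the following hold on $\mathcal A$.
\begin{enumerate}
\item[(a)] Each $f_i$ is $C_0$-smooth and $F(0)-\inf F\le C_0K$. Assumption~\ref{as:het} holds with $\zeta=r/4$, and with $\zeta=0$ if $r=1$.
\item[(b)] If $t_K(x)\le0$, then $\|\nabla F(x)\|>1/4$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Each $G_k$ has size $(C,1)$, and by Lemma~\ref{lem:select} so does $\sum_k\omega_kG_k$. The rest of $F_0$ has a block-diagonal Hessian of bounded norm. Moreover, $F_0(0)=0$ and $F_0\ge-A\sum_k(\ell_k+3)-C\ge-CK$.

We have $\|\nabla^2t_k\|\le(1+\|w_k\|^2)^{-1/2}$, $t_k\le\|w_k\|$ and $\Gamma'(s)\le C\max\{s,0\}$. Together these give $\|\nabla^2\tilde\gamma_e\|\le C/r^2$. By Lemma~\ref{lem:select}, $M_i$ has size $(Cr^2,r)$. Since $M_i$ is linear in the vectors $b_{i,e}$, the average $\frac1N\sum_iM_i$ has size $(Cr^2/\sqrt N,r)$. As $r\le\sqrt N$, this average is bounded by $Cr\le CK$ and its gradient by $C$. Each $W_i$ has size $(C,1)$. For small $\vartheta$ we thus have
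\begin{equation}\label{eq:close}
\|\nabla f_i-\nabla F_0\|\le r/4,\qquad\|\nabla F-\nabla F_0\|\le1/8 .
\end{equation}
The variance of the local gradients is at most their mean squared distance from $\nabla F_0$. This proves (a).

(b) By \eqref{eq:close}, it suffices to rule out $\|\nabla F_0(x)\|<1/2$. Suppose that this inequality holds. Regard \eqref{eq:F0} as a function of $y$, the $w_k$ and the $t_k$ separately, and let $-\alpha_k$ be its partial derivative in $t_k$. Then
\[
\nabla_{w_k}F_0=\nabla U(w_k)-\alpha_k\nabla t_k .
\]
Since $\|\nabla U\|\le1$ and $\|\nabla t_k\|\ge1/2$, we must have $\alpha_k<4$ for every $k$.

If $t_k\in[1,\ell_k+2]$, then $\alpha_k\ge A-C\ge4$ for large $A$. So no $t_k$ lies in its interval, and every $\gamma_k$ is identically $0$ or identically $1$ near $x$. Let $k$ be the first index with $t_k<1$, which exists because $t_K\le0$. Near $x$ we have $\sum_j\omega_jG_j=G_k$, and hence
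\[
\nabla_yF_0=A\nabla U(y)-\alpha\nabla s_k\qquad\text{with }1\le\alpha\le C .
\]
If $\|y\|\ge2$, this has norm at least $A-C\ge1$. Therefore $\|y\|<2$ and $\nabla s_k=\theta_k/\sqrt n$. This vector has norm at least $0.9$ and lies within $1/2$ of $(A/\alpha)\nabla U(y)$. The latter is a nonnegative multiple of $y$ that vanishes when $\|y\|\le1$. It follows that $\|y\|>1$ and $s_k\ge\sqrt{0.81-0.25}>1/2$.

Consequently $\Gamma(4s_k-1)=1$ and $\alpha_k\ge4\varphi'(t_k)\ge0$. Since $\alpha_k<4$ and $t_k<1$, we get $t_k<-4$, which forces $\|w_k\|>2$. Put $\hat w=w_k/\|w_k\|$. Then $\nabla_{w_k}F_0=\alpha'\hat w-\alpha_ka_k$ with $\alpha'\ge1$. From $t_k<0$ we obtain $\ip{a_k}{\hat w}<0.6$, so $\hat w$ is at distance at least $0.8$ from the ray spanned by $a_k$. Thus $\|\nabla_{w_k}F_0\|\ge0.8$, a contradiction.
\end{IEEEproof}

\subsection{Information Bounds}

Fix an algorithm satisfying Assumption~\ref{as:fresh}, and let
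\[
\tau=\lfloor c_1nr^2/N\rfloor\ge1 .
\]
We define an \emph{ideal run} of $K\tau\le d^2$ rounds, in which each stage is allotted $\tau$ consecutive rounds. An epoch then lasts $r\tau\le c_1n$ rounds. During stage $k$ of epoch $e$, calls are answered from functions $f_i^k$. These are obtained from \eqref{eq:fi} by setting
\[
\rho_j=\gamma_j=0\quad(j\ge k),\qquad\tilde\gamma_j=0\quad(j\ge e),\qquad G_k=-s_k .
\]
Directly from the definitions,
\begin{equation}\label{eq:agree}
f_i^k(x)=f_i(x)\quad\text{whenever }s_k(x)\le1/4\text{ and }t_j(x)\le0\text{ for all }j\ge k .
\end{equation}
The function $f_i^k$ does not involve $a_j$ for $j\ge k$, nor $\theta_j$ for $j>k$, nor the masks of later epochs. It is jointly affine in $\theta_k$, the mask vectors and $\xi_i$. The coefficient of $\theta_k$ is $-n^{-1/2}\pi(y)\prod_{j<k}\gamma_j$. For $r\ge2$, the coefficient of $b_{i,e}$ is $\vartheta rn^{-1/2}\chi_e(x)y$, where
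\[
\chi_e=\exp(-\Psi_e),\qquad\Psi_e=\psi(5-\|y\|/r)+\sum_{j<e}\psi(t_{jr}/r).
\]

Let $\Lambda=\ln(d^4J^3/\mu_0)$, so that $\lambda\le\Lambda\le C\lambda$. A call in epoch $e$ is \emph{faint} if $\Psi_e\ge\Lambda$ at both of its points. For a call $j$ in epoch $e$, let $\delta_j$ be its difference quotient, let $u_j^y$ be the $y$-part of its direction, and put $v_j=\delta_j(\chi_ey)$.

\begin{lemma}\label{lem:rows}
With probability at least $1-1/d$, the following hold for every agent in the ideal run.
\begin{enumerate}
\item[(a)] For all coefficients $\alpha=(\alpha_j)$ indexed by its calls, $\|\sum_j\alpha_j\delta_j(\Phi\circ h)\|\ge\|\alpha\|/d^2$.
\item[(b)] For all coefficients indexed by its calls in one epoch, $\|\sum_j\alpha_ju_j^y\|\ge\frac12\sqrt n\,\|\alpha\|$.
\item[(c)] A faint call has $\|v_j\|\le10r/(d^4J^3)$. Every other call has $v_j=\chi_e(x_j^+)(u_j^y+z_j)$ with $\|z_j\|\le C\lambda^3$.
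\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) For $u\sim\mathcal U$, the variable $h(u)/J$ lies in a given interval of length $8\cdot2^{-j_0}$ with probability at most $C2^{-j_0}\le Cd^{-10}$. Indeed, for signs it is uniform on $2^{j_0}$ points with spacing $2^{1-j_0}$, and on the sphere it has a bounded density. We also have $J\mu\ge2^{j_0}$ and $|\mu'h(u)|\le J/4$.

By freshness, $h(x_j^+)$ is therefore within $4$ of a previously determined number modulo $J$ with probability at most $Cd^{-10}$. The same bound holds for being within $4$ of $h(x_j^-)$. Take a union bound over at most $Cd^5$ pairs. Except with probability $Cd^{-5}$, for every agent each $h(x_j^+)$ is at distance at least $4$ from $h(x_j^-)$ and from all $h(x_l^\pm)$ with $l<j$.

Write $\Phi_j^\pm=\Phi(h(x_j^\pm))$. On this event the $\Phi_j^+$ are orthonormal. The matrix $Q_{jl}=\ip{\Phi_j^-}{\Phi_l^+}$ is strictly lower triangular. Each of its rows has at most one nonzero entry, of modulus at most $1$. Hence every entry of $(I-Q)^{-1}=\sum_sQ^s$ has modulus at most $1$, and $\|(I-Q)^{-1}\|\le d^2$. The inner products of $\sum_j\alpha_j\delta_j(\Phi\circ h)$ with the $\Phi_l^+$ form the vector $(I-Q)^\top(\alpha_j/\mu_j')_j$. Since $\mu_j'\le1$, (a) follows.

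(b) The directions of one agent are independent, and an epoch contains at most $c_1n$ of them. For signs, apply (P3). A spherical direction is a standard Gaussian vector times a scalar, and by (P1) this scalar is at least $0.9$ except with probability $2e^{-cd}$. So (P3) applies in that case too. Take a union bound over agents and epochs.

(c) At both points of a faint call, $\|\chi_ey\|\le5re^{-\Lambda}$. Dividing by $\mu'\ge\mu_0$ gives the first claim.

The summands of $\Psi_e$ are nonnegative and depend on disjoint blocks. By \eqref{eq:psi},
\[
\|\nabla\Psi_e\|\le C\Lambda^2/r,\qquad\|\nabla^2\Psi_e\|\le C\Lambda^3/r\qquad\text{on }\{\Psi_e\le2\Lambda\}.
\]
By freshness and (P2), except with probability $2d^3e^{-\Lambda^2/2}$, every call whose base point $x$ has $\Psi_e(x)<\infty$ satisfies $|\ip{\nabla\Psi_e(x)}{u}|\le\Lambda\|\nabla\Psi_e(x)\|$.

Consider a call that is not faint. The segment $[x^-,x^+]$ contains $x$ and has length at most $2/\sqrt d$, and $\Psi_e<\Lambda$ at one end. By the gradient bound and \eqref{eq:regime}, $\Psi_e$ varies by at most $1$ on the segment. Taylor expansion at $x$, together with $\mu'd\le2$, then gives $|\Psi_e(x^+)-\Psi_e(x^-)|\le C\mu'\Lambda^3/r$. Finally,
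\[
\delta(\chi_ey)=\chi_e(x^+)\Big(u^y+\frac{1-\exp(\Psi_e(x^+)-\Psi_e(x^-))}{\mu'}\,y^-\Big),
\]
and $\|y^-\|\le5r$ because $\Psi_e(x^-)<\infty$. The second term in parentheses thus has norm at most $C\Lambda^3$.
\end{IEEEproof}

Fix a stage $k$ in epoch $e$. Condition on all the $a_j$, on $\theta_1,\dots,\theta_{k-1}$, and on the randomness that drives the algorithm and the directions. Let $Z$ collect $\theta_k$, all mask vectors and all $\xi_i$. Up to a known constant, each reply through stage $k$ is a linear measurement $\ip{V_j}{Z}$ as in Lemma~\ref{lem:gauss}. Let $\Pi$ be the projection onto the coordinates of $\theta_k$. The next lemma shows that almost all of the variance of $\theta_k$ survives the stage.

\begin{lemma}\label{lem:trace}
At any time in stage $k$, let $P$ project onto the span of all measurement vectors so far, from all agents. On the event of Lemma~\ref{lem:rows}, $\tr(\Pi P)\le n/1000$.
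\end{lemma}
\begin{IEEEproof}
Call $j$ \emph{informative} if $\Pi V_j\ne0$. Such calls occur only in stage $k$, so there are at most $N\tau$ of them. If $r=1$, then $\tr(\Pi P)\le\operatorname{rank}(\Pi P)\le N\tau\le c_1n$, and we are done. Let $r\ge2$.

By Lemma~\ref{lem:select}, the map $\pi(y)\prod_{l<k}\gamma_l$ is $C$-Lipschitz. Hence $\|\Pi V_j\|\le C\sqrt{d/n}\le C$. At one point of an informative call we have $\|y\|<3$ and $t_l>\ell_l+1$ for all $l<k$. The two points are at most $2/\sqrt d$ apart. So at both of them $\|y\|\le4r$ and $t_{lr}\ge r$ for $l<e$. Thus an informative call has $\chi_e=1$ at both points and is not faint.

Fix an agent $i$, and let $I_i$ be the set of its calls so far in epoch $e$ that are not faint. By Lemma~\ref{lem:rows}(c), the matrix with columns $z_j$, $j\in I_i$, has squared Frobenius norm at most $C\lambda^6n$. At most $C\lambda^6$ of its singular values therefore exceed $\sqrt n/4$.

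For a coefficient vector $\alpha$ indexed by all calls so far, put $\tilde\alpha^i=(\alpha_j\chi_e(x_j^+))_{j\in I_i}$. Let $\mathcal S$ be the subspace of those $\alpha$ for which, for every $i$, the vector $\tilde\alpha^i$ is orthogonal to the right singular vectors of these large singular values. Its codimension is at most $CN\lambda^6$. For $\alpha\in\mathcal S$, Lemma~\ref{lem:rows}(b) gives
\begin{equation}\label{eq:bright}
\frac r{\sqrt n}\Big\|\sum_{j\in I_i}\alpha_jv_j\Big\|\ge\frac r{\sqrt n}\Big(\frac{\sqrt n}2-\frac{\sqrt n}4\Big)\|\tilde\alpha^i\|=\frac r4\|\tilde\alpha^i\| .
\end{equation}

Write $V\alpha=\sum_j\alpha_jV_j$. Let $\vartheta X_i$ and $\vartheta Y_i$ be its components in the coordinates of $b_{i,e}$ and $\xi_i$, and let $\alpha^i$ be the part of $\alpha$ that belongs to agent $i$. Lemma~\ref{lem:rows}(a) gives $\|Y_i\|\ge\|\alpha^i\|/(d^2J^3)$. Only calls of agent $i$ in epoch $e$ contribute to $X_i$. At most $n$ of them are faint, and their total contribution has norm at most
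\[
\frac{10r^2\|\alpha^i\|}{d^4J^3}\le\|Y_i\|.
\]
With \eqref{eq:bright}, this gives $\|X_i\|+\|Y_i\|\ge r\|\tilde\alpha^i\|/4$. Let $\alpha^\star$ be the restriction of $\alpha$ to the informative calls. Squaring and summing over the agents yields
\begin{equation}\label{eq:coercive}
\|V\alpha\|^2\ge\frac{\vartheta^2r^2}{32}\|\alpha^\star\|^2\qquad(\alpha\in\mathcal S).
\end{equation}

By \eqref{eq:coercive}, the linear map $V\alpha\mapsto\alpha^\star$ is well defined on $V\mathcal S$ and has squared norm at most $32/(\vartheta r)^2$. The restriction of $\Pi$ to $V\mathcal S$ is this map followed by the matrix whose columns are the nonzero vectors $\Pi V_j$. That matrix has squared Frobenius norm at most $CN\tau$. Extend an orthonormal basis of $V\mathcal S$ to one of the range of $P$. This adds at most $CN\lambda^6$ vectors, each contributing at most $1$ to the trace. Therefore
\[
\tr(\Pi P)\le\frac{CN\tau}{\vartheta^2r^2}+CN\lambda^6\le\frac{Cc_1n}{\vartheta^2}+\frac{Cd}{C_*}\le\frac n{1000},
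\]
by the choice of $c_1$ and $C_*$.
\end{IEEEproof}

\begin{remark}
Inequality \eqref{eq:bright} fails if directions may be repeated. Two calls with the same direction and opposite coefficients can cancel the mask while still measuring $\theta_k$.
\end{remark}

\begin{lemma}\label{lem:couple}
With probability at least $0.9$, the event $\mathcal A$ holds and the output of the algorithm after $K\tau$ rounds on the true costs \eqref{eq:fi} satisfies $t_K(\hat x)\le0$.
\end{lemma}
\begin{IEEEproof}
We verify the conditions of \eqref{eq:agree} in the ideal run, which evaluates at most $2d^3$ points.

A point used in stage $k$ is independent of $a_j$ for $j\ge k$. The inequality $t_j>0$ implies $\ip{a_j}{w_j}>\|w_j\|/2$. By (P2) in dimension $p$, this has probability at most $e^{-p/8}\le d^{-10}$. The same bound holds for $t_K$ at the ideal output. Together these events have probability at most $1/d$.

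Next fix one point $x$ used in stage $k$. Condition on the variables listed before Lemma~\ref{lem:trace} and on the replies of all earlier rounds. This determines $x$ and $P$. Suppose that $\tr(\Pi P)\le n/1000$ and that $\pi(y)\ne0$, since otherwise $s_k=0$. Let $\theta^\perp$ be the component of $\theta_k$ orthogonal to $\pi(y)$. By Lemma~\ref{lem:gauss} it is Gaussian, and its covariance is at most $I$ and has trace at least $0.999n-1$. Whatever its mean is, (P1) gives $\E\|\theta^\perp\|\ge\sqrt{0.999n-2}$. By (P1) again, $\|\theta^\perp\|^2\ge0.998n$ except with probability $2e^{-cn}$. If this holds and $s_k(x)>1/4$, then $\|\pi(y)\|\le3$ implies
\[
\|\theta_k\|^2>0.998n+n/144>1.004n,
\]
which is impossible on $\mathcal A$.

Combine these bounds with Lemmas~\ref{lem:rows} and~\ref{lem:trace}. Outside an event of probability $3/d+4d^3e^{-cn}\le0.1$, the event $\mathcal A$ holds, all points satisfy the conditions of \eqref{eq:agree}, and the ideal output has $t_K\le0$. By induction over the rounds, the true run with the same randomness then coincides with the ideal run.
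\end{IEEEproof}

\subsection{Global Round Complexity}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following properties, for all $N\ge1$, $\zeta\ge0$ and $\kappa\ge1$.
\begin{enumerate}
\item[(a)] Let $\lambda\ge2\ln d$, $\kappa\ge C\sqrt{\cH}$ and $d\ge C(N+\kappa)\lambda^6$. Consider any randomized algorithm that satisfies Assumption~\ref{as:fresh}, uses radii in $[e^{-\lambda}\eps/L,\ \eps/(Ld)]$, and stops within
\begin{equation}\label{eq:lower}
T\le c\,\frac dN\,\min\Big\{1+\frac{\zeta^2}{\eps^2},\,N^{2/3}\Big\}\frac{L\Delta}{\eps^2}
\end{equation}
rounds. There are costs satisfying Assumptions~\ref{as:smooth}--\ref{as:het} on which it fails with probability at least $0.9$, even if communication is free.
\item[(b)] Under Assumptions~\ref{as:smooth}--\ref{as:het}, Algorithm~\ref{alg} with $\mu\le\eps/(100Ld)$ and suitable $\beta$ and $B$ succeeds with probability at least $2/3$ within
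\[
C\Big[\Big(\frac{d\cH}N+D+1\Big)\kappa+d\ln(2+\kappa+\zeta/\eps)\Big]
\]
rounds. The logarithmic term is absent if $1+\zeta^2/\eps^2\le N^{2/3}$.
\end{enumerate}
In particular, suppose that the conditions of (a) hold, that $D\le d\cH/N$, and that $\kappa\ge N^{1/3}\ln(2+\kappa+\zeta/\eps)$. Then the optimal number of rounds is $\Theta(d\cH\kappa/N)$.
\end{theorem}
\begin{IEEEproof}
(a) Take
\[
r=\max\big\{1,\lfloor\min\{\zeta/\eps,N^{1/3}\}\rfloor\big\},\qquad E=\lfloor\kappa/(16C_0^2r)\rfloor .
\]
Then $\cH/8\le r^2\le\cH$ and $E\ge1$. Also $c\kappa\le K\le\kappa$, so \eqref{eq:regime} holds. Put $\sigma=4C_0\eps/L$ and rescale the costs \eqref{eq:fi} to $4\eps\sigma f_i(x/\sigma)$.

By Lemma~\ref{lem:instance}, on $\mathcal A$ the rescaled costs are $L$-smooth and have gap at most $16C_0^2K\eps^2/L\le\Delta$. Their heterogeneity is at most $r\eps\le\zeta$ if $r\ge2$, and zero if $r=1$. The average gradient has norm greater than $\eps$ wherever $t_K(x/\sigma)\le0$.

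A call of radius $\mu$ to a rescaled cost is a call of radius $\mu/\sigma\in[e^{-2\lambda},1/d]$ to the normalized cost. Since $K\tau\ge c\,d\cH\kappa/N$, an algorithm satisfying \eqref{eq:lower} can be padded to $K\tau$ rounds. By Lemma~\ref{lem:couple}, with probability at least $0.9$ the instance is admissible and the algorithm fails. Averaging over the instance gives one admissible instance with failure probability at least $0.9$.

(b) Here $\nu\le\eps/100$. If $1+\zeta^2/\eps^2\le N^{2/3}$, take $\beta=1$. Otherwise take $\beta=1-1/d$. In both cases let $B=\lceil C'd\cH/N\rceil$ for a large constant $C'$.

In the first case, \eqref{eq:plain} gives the hypothesis of Lemma~\ref{lem:descent}. In the second, $\max\{1,d/B\}\le N^{1/3}$ and $\sqrt{2d/(NB)}\le\sqrt{2/C'}\,N^{-1/3}$. So \eqref{eq:proj} with $s=\eta$ bounds the error by $\nu+\sqrt{2/C'}(3\nu+5L\eta)\le\eps/20$, and Lemma~\ref{lem:descent} applies again. Each of the $K_0$ steps takes $B+2D$ rounds. Line 2 takes $T_0+2D$ rounds and runs only in the second case.
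\end{IEEEproof}

The same problem is strictly easier once a direction may be used twice. The method below is the recursion of \cite{spider,marina}. We include its proof so that the comparison is made within one model.

\begin{theorem}\label{thm:reuse}
Let Assumptions~\ref{as:smooth}--\ref{as:het} hold and let $\kappa\ge1$. Suppose that an agent may keep its direction for two consecutive rounds. For $\mu\le c\eps/(Ld\sqrt N)$, some algorithm succeeds with probability at least $2/3$ within
\[
C\Big[\Big(\frac d{\sqrt N}+D+1\Big)\kappa+d\ln(2+\kappa+\zeta/\eps)\Big]
\]
rounds.
\end{theorem}
\begin{IEEEproof}
Use Algorithm~\ref{alg} with $\beta=1-1/d$, and let $R=\lceil\sqrt N\rceil$. When $R$ divides $k$, compute $g_k=\textsc{Estimate}(x_k,\lceil C'd\rceil)$. By \eqref{eq:proj} with $s=R\eta$, its expected error is at most $\eps/40$ for large $C'$.

At the other steps, each agent draws $B'=\lceil C'd/\sqrt N\rceil$ independent directions. It uses each direction $u$ at $x_k$ and at $x_{k-1}$, obtaining replies $q$ and $q'$. Let $g_k-g_{k-1}$ be the network average of the vectors $(q-q')u$. As an estimate of $\nabla F(x_k)-\nabla F(x_{k-1})$, this increment has conditional bias at most $2\nu$ and conditional variance at most $\frac{2d}{NB'}(L^2\eta^2+4\nu^2)$. Fewer than $R$ increments therefore add an expected error of at most
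\[
2R\nu+\sqrt{2Rd/(NB')}\,(L\eta+2\nu)\le\eps/40 .
\]
Lemma~\ref{lem:descent} applies. The number of rounds is at most $T_0+\lceil K_0/R\rceil\lceil C'd\rceil+(K_0+1)(2B'+2D)$.
\end{IEEEproof}

\section{Discussion}

\subsection{Speedup and the Role of Momentum}
Relative to the $\Theta(d\kappa)$ rounds of one agent, Theorem~\ref{thm:main} gives the optimal speedup
\[
\Theta\Big(\max\Big\{\frac N{1+\zeta^2/\eps^2},\ N^{1/3}\Big\}\Big).
\]
For large $N$, a linear speedup is possible exactly when $\zeta=\mathcal O(\eps)$. Up to $\zeta=N^{1/3}\eps$, no momentum filter, tracker, adaptive step size or shared seed improves on plain averaging by more than a constant. Above that level, one projected momentum buffer is optimal, and Theorem~\ref{thm:reuse} gains a further factor $N^{1/6}$ in the leading term.

ZO-MGT satisfies Assumption~\ref{as:fresh}. Start-up terms aside, the floor $\mathcal O((1-\beta)^2d\zeta^2/N)$ stated in \cite[Theorem 1]{su}, with a step size of order $(1-\beta)/L$, would give $\mathcal O((d/N+\sqrt{d/N}\,\zeta/\eps)\kappa)$ rounds on a complete graph. This is below \eqref{eq:lower} when $N$, $d/N$ and $\zeta/\eps$ are large. The discrepancy arises in the Lyapunov step of \cite{su}. The noise term is multiplied there by $\eta/(1-\beta)$, but the factor $1/(1-\beta)$ is missing from the next display. Restoring it turns this floor into $\mathcal O((1-\beta)d\zeta^2/N)$, which corresponds to the first branch of $\cH$. The quadratic decay observed in the experiments of \cite{su} concerns the consensus error, and our result does not contradict it.

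\subsection{Scope}
The lower bound counts parallel rounds. It is not a bound on the total number of calls when most agents may stay idle. The algorithm must also work from the difference quotients, because raw values $f_i(x)$ would let it form differences along directions of its own choice.

As in \cite{carmon,arjevani,xia}, the dimension must grow with $\kappa$. For polynomially small radii, $d\ge C(N+\kappa)\ln^6d$ suffices. The admissible radii then include the scale $\eps/(Ld^{3/2})$ suggested by the bound in \cite{su}. Radii outside the stated interval, including the limit $\mu=0$, are not covered.

\section{Conclusion}
We determined the high-dimensional round complexity of smooth non-convex distributed optimization from fresh two-point estimates. Heterogeneity multiplies the cost by $\min\{1+\zeta^2/\eps^2,N^{2/3}\}$, and no processing of the estimates removes this factor. A faster method has to change how the costs are probed, for example by using each direction twice. The corresponding law in fixed dimension and under higher-order smoothness remains open.

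\end{document}
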